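# Interaction order sets the shot cost of a quantum model's Fisher matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of shots needed to measure a quantum model's empirical Fisher matrix depends on how many of its $p$ angles act together. Sulimov and Lehmann showed that the parameter-shift rule reaches relative error $\varepsilon$ with about $2hp^2\,\mathrm{PR}(F)\,V/(\varepsilon^2G)$ shots. Here $\mathrm{PR}(F)$ is the effective rank, $V/G$ is the ratio of noise to signal, and $h$ measures how uneven the samples are. They left open what other circuit designs can achieve. We show that one factor $p$ can be replaced by $\min(p,D^2)$, where $D\le p$ is the largest number of angles in a Fourier term of the output. The estimator is unbiased, has an exact risk formula and changes nothing in the circuit but its angles. Its budget is linear in $p$ at bounded $D$. A matching lower bound holds at finite precision for every adaptive choice of angles and every collective measurement of the outputs. At high precision and weak signal, the leading constant 2 is also optimal for large $p$ whenever $D\ll\sqrt p$ or $D\gg\sqrt p$. Parameter shift is thus optimal up to a constant among all such designs exactly when $D$ is at least of order $\sqrt p$.

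## Introduction

Capacity measures and preconditioners for variational quantum models are computed from the empirical Fisher matrix $F$, the mean outer product of the per-sample loss gradients. On hardware this matrix is estimated from shots. Sulimov and Lehmann [1] derived the exact mean-square error of its parameter-shift estimate. Their Theorem 1 leads to the budget
$$
N\simeq 2h\,p^2\,\mathrm{PR}(F)\,\frac{V}{\varepsilon^2G}. \tag{1}
$$
Their Theorem 2 shows that the estimator is asymptotically efficient at a fixed number of qubits, provided that only the standard shift circuits are run. They name a bound over all circuit designs as an open problem.

One factor $p$ in Eq. (1) counts the derivatives that must be learned. The other arises because each shot serves a single derivative. Shifting all angles at once with random signs lets a shot serve every derivative, but it raises two difficulties. The joint shift damps the Fourier terms in which several angles meet, which biases the gradient. The random signs also make the output fluctuate, which could swamp a small shot variance. Interpolation in the size of the shift removes the bias at a price $D^2$. The second difficulty turns out to cost nothing: independent random angles never raise the variance above its largest value at fixed angles.

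This paper proves three results. First, for every model the budget (1) holds with $p\min(p,D^2)$ in place of $p^2$, where $V$ is the largest shot variance (Theorem 1). There is also an explicit budget at finite precision, valid for any number of samples. Second, no adaptive choice of samples, angles and output measurements improves that budget by more than a universal constant in the worst case (Theorem 2). The case $D=p$ assumes no structure, and it answers the question of Ref. [1] for all designs that vary the angles. Third, the leading constant is sharp outside the crossover $D\asymp\sqrt p$ (Theorem 3). Box 1 fixes the vocabulary.

> **Box 1. Terms.**
>
> *Shot.* One run of the circuit on one sample at one choice of angles.
>
> *Precision $\varepsilon$.* The guarantee $\mathbb E\|\hat F-F\|_F^2\le\varepsilon^2\|F\|_F^2$ in Frobenius norm, as in Ref. [1].
>
> *Effective rank.* $\mathrm{PR}(F)=(\operatorname{tr}F)^2/\|F\|_F^2$.
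>
> *Interaction order.* The largest number of distinct angles in one Fourier term of the model's output.
>
> *Strategy with $N$ shots.* A procedure that runs the circuit at most $N$ times and may return any estimate, biased or not. It chooses each sample and each angle vector from all earlier results. It may store the output qubits and measure them jointly. It knows the labels, but it cannot inspect or alter the circuit's fixed operations.

Earlier work bears on these results in three ways. The first concerns the parts of the estimator. Random sign shifts are Spall's simultaneous perturbations [2], and Ohzeki [3] computed how they damp a Fourier term of given order. Riesz's interpolation formula [4] underlies the general shift rules of Wierichs et al. [5], and Banchi et al. [6] sample the nodes of such rules at random. Coyle et al. [7] combine random directions with finite differences. They accept a bias, and their optimality statement concerns a linearised oracle. The product of two independent estimates is the split-shot construction of Ref. [1].

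The second concerns savings from structure. The companion work described in Ref. [1] uses known light cones, Bowles et al. [8] use commuting generators, and Kerenidis [9] gives a parallel shift rule for beam-splitter circuits. The design here needs one integer, a bound on $D$.

The third concerns lower bounds. Harrow and Napp [10] prove black-box bounds for variational optimisation. Ai et al. [11] bound the total sensitivity of a shot to single-gate perturbations, in a study of gate updates. Their inequality concerns unrestricted order and is one step in the proof of Theorem 3. The threshold $\sqrt p$ has the same origin as the approximate degree of the OR function [12]. To our knowledge, the law $p\min(p,D^2)$ and its converses are new.

## Results

### What must be known about the circuit?

Let each of $p\ge2$ angles enter exactly one gate $e^{-i\vartheta_jP_j/2}$, with $P_j$ Hermitian and $P_j^2=1$. The operations between these gates are arbitrary channels that may depend on the input but not on the angles. They can include noise, ancillas and intermediate measurements. A shot returns a real number $Y$ from a finite set. In Ref. [1], $Y$ is the mean $Z$ readout of $n$ qubits.

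Write $f_i(\vartheta)=\mathbb EY$ for sample $i\in\{1,\dots,B\}$, and let a bar denote the mean over samples. At the working point $\theta$, put
$$
d_i=\nabla f_i(\theta),\quad r_i=f_i(\theta)-y_i,\quad \omega_i=4r_i^2,\quad G_i=\|d_i\|^2,\quad G=\overline{G_i}.
$$
For squared loss, $F=\overline{\omega_id_id_i^{\mathsf T}}$, which we assume is non-zero. Let $V$ bound $\operatorname{Var}Y$ for all samples and all angles. Two factors measure how uneven the samples are:
$$
h=\frac{G\,\overline{\omega_i^2G_i}}{(\operatorname{tr}F)^2},\qquad
H=\frac{\overline{\max(\omega_i,4G)^2\max(G_i,G)^2}}{(\operatorname{tr}F)^2}\ \ge1 .
$$
The first is the factor in Eq. (1). Both equal 1 when the samples share one value of $G_i$ and one value of $r_i^2\ge G$.

Each gate acts on states affinely in $(\cos\vartheta_j,\sin\vartheta_j)$. Hence
$$
f_i(\theta+\delta)=\sum_{\mathcal A\cap\mathcal E=\emptyset}c^{\,i}_{\mathcal A,\mathcal E}\prod_{j\in\mathcal A}\cos\delta_j\prod_{j\in\mathcal E}\sin\delta_j . \tag{2}
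$$
The order of a term is $|\mathcal A|+|\mathcal E|$. Let $D\in\{1,\dots,p\}$ bound the order of all non-zero terms, a property that does not depend on $\theta$, and set
$$
\Gamma=\min(p,D^2).
$$

The value $D=p$ is always valid. If each $\langle Z\rangle$ in a mean-$Z$ readout depends on at most $w$ angles, then $D\le w$, and one need not know which angles they are.

Low order does not require small light cones. Suppose that the input has at most $n_e$ qubits in state $|1\rangle$, that the fixed operations never raise this number, and that the trainable gates form $n_l$ layers of $R_Z$ rotations. Each layer multiplies a density-matrix entry by a phase involving at most $2n_e$ angles. So $D\le2n_en_l$ for any readout, even if the fixed operations are unknown and couple all the qubits.

### How many shots are enough?

Two cases show the range. If $f=\sum_jc_j\sin\delta_j$, a shot with every angle shifted by a random $\pm\pi/2$ is correlated with every $c_j$. If $f=\sum_jc_j\sin\delta_j\prod_{l\ne j}\cos\delta_l$, the same shot has mean zero whatever the $c_j$ are. The following rule adapts the size of the shift to the order.

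**The gradient estimate.** Fix an integer $S\ge\Gamma$. If $D^2\ge p$, use parameter shift with $\lceil S/2p\rceil$ shots for each of the $2p$ circuits. Otherwise put $K=D$ and
$$
t_k=\frac{(2k-1)\pi}{2K},\qquad q_k=\frac1{2K^2\sin^2(t_k/2)},\qquad k=1,\dots,K .
$$
The $q_k$ sum to one (Methods). Below, every shot uses a fresh uniform sign vector $s\in\{\pm1\}^p$.

1. For each $k$, take $\lceil\sqrt S/K\rceil$ shots at $\theta+t_ks$ and call their mean $\bar Y_k$.
2. Repeat $S$ times: draw $k$ with probability $q_k$, take one shot $Y$ at $\theta+t_ks$, and record $(-1)^{k-1}K(Y-\bar Y_k)\,s$. Return the mean of these records.

**The matrix estimate.** Choose $b$ of the $B$ samples uniformly without replacement. For each, form two gradient estimates $u_i,u_i'$, and two residual estimates $\hat r_i,\hat r_i'$ from $S_0$ shots each at $\theta$. All four are independent. Return
$$
\hat F=\frac2b\sum_{i\text{ chosen}}\hat r_i\hat r_i'\bigl(u_iu_i'^{\mathsf T}+u_i'u_i^{\mathsf T}\bigr).
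$$

**Theorem 1 (risk and budget at any order).** Let $C_i=\operatorname{Cov}u_i$ and $\Sigma_i=d_id_i^{\mathsf T}+C_i$, and let $v_i$ be the shot variance of sample $i$ at $\theta$.

(a) The estimate $\hat F$ is unbiased, and
$$
\begin{aligned}
\mathbb E\|\hat F-F\|_F^2={}&\frac1{bB}\sum_{i=1}^B\left[\Bigl(\omega_i+\frac{4v_i}{S_0}\Bigr)^2\frac{(\operatorname{tr}\Sigma_i)^2+\|\Sigma_i\|_F^2}{2}-\omega_i^2G_i^2\right]\\
&+\frac{B-b}{b(B-1)}\Bigl(\overline{\omega_i^2G_i^2}-\|F\|_F^2\Bigr).
\end{aligned} \tag{3}
$$
The last term is zero when $b=B$.

(b) Let $0<\varepsilon\le1$ and $R\ge\mathrm{PR}(F)$. Put $b_0=\lceil16HR/\varepsilon^2\rceil$, $b=\min(B,b_0)$ and $S=S_0=\lceil2p\Gamma Vb_0/(Gb)\rceil$. Then $\hat F$ has precision $\varepsilon$, and the total number of shots satisfies
$$
N\le408\,H\,p\,\Gamma\,R\,\frac{V}{\varepsilon^2G}. \tag{4}
$$

(c) For a fixed model and $\varepsilon\to0$, a suitable choice of $b,S,S_0$ gives precision $\varepsilon$ with
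$$
N\le(2+o(1))\Bigl(\sqrt{h(p+10)\Gamma}+\sqrt{2H}\Bigr)^2\,\mathrm{PR}(F)\,\frac{V}{\varepsilon^2G}. \tag{5}
$$

For large $p$ and bounded $H$, Eq. (5) becomes
$$
N\simeq2h\,p\min(p,D^2)\,\mathrm{PR}(F)\,\frac V{\varepsilon^2G}.
$$
This agrees with Eq. (1) when $D\ge\sqrt p$ and is smaller by the factor $p/D^2$ otherwise.

In the fixed-cone families of Ref. [1], $D$ is bounded and $V=O(1/n)$ at all angles, so the cost exponent in $p$ falls by one. Their product family has $D=2$. At its largest size, $p=512$, the coefficient in Eq. (5) is 118 times smaller than that in Eq. (1), at equal $V$ and with $h=H=1$.

The rule also tolerates an underestimate of the order. Let $d^{(\ell)}$ be the gradient at $\theta$ of the terms of order $\ell$ in Eq. (2), so that $d=\sum_\ell d^{(\ell)}$.

**Lemma (a rule of too low a degree).** For any $K\ge1$, the estimate from steps 1 and 2 has mean $\sum_\ell\beta_\ell d^{(\ell)}$. Here $\beta_\ell=1$ for $\ell\le K$, and $|1-\beta_\ell|\le4e^{-K^2/(2\ell)}$ for every $\ell$.

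Thus $K^2\ge2D\log(4\chi/\zeta)$ limits the relative bias of the gradient to $\zeta$ whenever $\sum_\ell\|d^{(\ell)}\|\le\chi\|d\|$.

### Can any choice of angles do better?

A shot that is sensitive to many derivatives must move many angles. A model can defeat it by switching its signal off once the total displacement is large. A polynomial of degree $D$ can begin to do so when the equivalent of $p/D^2$ angles have been fully shifted. No shot should then be worth more than about $p/\Gamma$ single-angle shots. The next theorem proves this for all strategies.

**Theorem 2 (optimal over all designs).** Fix integers $p\ge2$, $1\le D\le p$, $B\ge1$ and $1\le R\le\min(B,p)$. Fix reals $0<G\le V/2$ and $0<\varepsilon\le1/250$. Consider the models with order at most $D$, shot variance at most $V$ and $\mathrm{PR}(F)\le R$, in which every sample has $G_i=G$ and the same $r_i^2\ge G$. Let $N^\star$ be the least number of shots with which one strategy attains precision $\varepsilon$ on all of them. Then
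$$
10^{-6}\,p\,\Gamma R\,\frac V{\varepsilon^2G}\ \le\ N^\star\ \le\ 408\,p\,\Gamma R\,\frac V{\varepsilon^2G}. \tag{6}
$$
For any $n\ge\max(32,p/9)$, the lower bound already holds for models whose readout is a multiple of the mean $Z$ of $n$ qubits. The multiple is 1 when $V=4/n$.

No limit is taken in Eq. (6), and its constants do not depend on the number of qubits or samples. The range includes the scaling studied in Ref. [1], where $p\asymp n$ and $V\asymp G\asymp1/n$. The theorem also shows that the factor $\mathrm{PR}(F)$ found there cannot be removed by another design.

### Is the leading constant right?

The constants in Eq. (6) are far apart. At high precision the gap can be closed.

**Theorem 3 (the constant 2).** Let $p\ge2$, $1\le D\le p$ and
$$
\Lambda=\min\bigl\{4+p/D^2,\ (1+3\sqrt p/D)^2\bigr\}.
$$
Let $d_1,\dots,d_B$ be any vectors with a common squared norm $0<G<1/(p+4)$. There is a family of models of order at most $D$, with one readout qubit, $V=1$ and $r_i^2=1$, whose gradients fill a neighbourhood of $(d_1,\dots,d_B)$, and for which the following holds. As $\varepsilon\to0$, any strategy with precision $\varepsilon$ throughout a fixed neighbourhood of that point, however small, needs
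$$
N\ge(1-G\Lambda-o(1))\,\frac{2(p-1)^2}{\Lambda}\,\mathrm{PR}(F)\,\frac V{\varepsilon^2G}. \tag{7}
$$

At the centre of this family $h=H=1$. Let $p\to\infty$ and $pG\to0$, with $D/\sqrt p$ tending to zero or to infinity. Then $\Lambda\le(1+o(1))p/\Gamma$, and the coefficients in Eqs. (5) and (7) are both $(2+o(1))p\Gamma$. In the first regime the random-sign rule has the best possible leading constant. In the second, parameter shift does.

## Discussion

The quadratic dependence on $p$ in Eq. (1) is unavoidable for a black-box model of order at least $\sqrt p$, and it is avoidable far below that order. In practice, one can read a bound on $D$ from the ansatz, compare $D^2$ with $p$, and choose the design accordingly. The other inputs to the budget are noise, signal and rank parameters of the kind Ref. [1] requires.

Several limits should be kept in view. Our $V$ bounds the variance at all angles, whereas Ref. [1] uses the variance at the shift circuits, which can be smaller. Equation (3) involves only the circuits actually run. The random-sign rule changes the angles at every shot, and we count shots rather than the time needed to load angles.

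The lower bounds are worst-case statements. Their models use measured and discarded ancillas and need not be shallow, so further structure, such as known light cones with a per-qubit readout, can lower the cost. Theorem 2 assumes $G\le V/2$, and the sharp constant at $D\asymp\sqrt p$ is not determined. Algorithms that apply the circuit's gates or their inverses coherently [13, 14] lie outside Box 1, and that part of the question in Ref. [1] is not addressed. No simulation or hardware run is reported.

## Methods

### Standard tools

**Riesz's formula [4, 5].** Every odd trigonometric polynomial $\psi$ of degree at most $K$ satisfies
$$
\psi'(0)=\mathcal R\psi,\qquad \mathcal R\psi:=K\sum_{k=1}^Kq_k(-1)^{k-1}\psi(t_k). \tag{8}
$$
Taking $\psi(t)=\sin Kt$ gives $\sum_kq_k=1$.

**Efron–Stein inequality [15].** A function $U$ of independent variables has $\operatorname{Var}U\le\sum_j\mathbb E\operatorname{Var}_jU$, where $\operatorname{Var}_j$ varies the $j$th variable alone.

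**Assouad's bound with Pinsker's inequality [16].** Let $\sigma$ be a uniform sign vector and $\mathbb P_\sigma$ the law of the data. Suppose that the Kullback–Leibler divergence between $\mathbb P_\sigma$ and the law with one sign flipped is at most $1/2$, on average over $\sigma$ and the flipped position. Then every guess of $\sigma$ has, in expectation, at least a quarter of its signs wrong.

**Van Trees inequality [17].** Let a smooth finite-outcome model have Fisher information $I$. Let $\varpi$ be a smooth, compactly supported prior with finite information, and $\Psi$ a smooth vector function of the parameter with Jacobian $\Psi'$. For every constant matrix $A$ of the same shape as $\Psi'$,
$$
\mathbb E\|\hat\Psi-\Psi\|^2\ge\frac{(\mathbb E\operatorname{tr}A^{\mathsf T}\Psi')^2}{\mathbb E\operatorname{tr}(AIA^{\mathsf T})+\mathbb E\|A\nabla\log\varpi\|^2}. \tag{9}
$$
The expectations include the prior.

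**A counting identity.** Let $z_j\in\{0,1\}$ be independent with means $\lambda_j$, and put $W=\sum_jz_j$ and $W_{-j}=W-z_j$. Expanding the factor $W$ on the right gives, for any function $\psi$,
$$
\sum_j\lambda_j\,\mathbb E\psi(W_{-j}+1)=\mathbb E[W\psi(W);W\ge1].
\qquad\text{In particular,}\quad\sum_j\lambda_j\,\mathbb E\frac1{W_{-j}+1}\le1. \tag{10}
$$

### Proof of Theorem 1

**Lemma A (random angles add no variance).** If the angles are independent random variables with any distributions, the total variance of $Y$ is at most $V$. In particular, $G_i\le pV$.

*Proof.* The moments $m_1=\mathbb EY$ and $m_2=\mathbb EY^2$ are affine in each point $x_j=(\cos\vartheta_j,\sin\vartheta_j)$ separately. Extend them in this way to the product of the closed unit discs. For independent angles, the total variance is $m_2-m_1^2$ evaluated at $(\mathbb Ex_1,\dots,\mathbb Ex_p)$.

Fix all coordinates but the $j$th, and suppose that it lies inside its disc. An affine function on the plane is constant along some line through that point. Choose such a line for $m_1$. On the resulting chord $m_2-m_1^2$ is affine, so it does not decrease when the point is moved to one of the two ends. Doing this for every $j$ gives fixed angles with at least the same variance, and their variance is at most $V$.

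Finally, shifting angle $j$ alone by a random $\pm\pi/2$ gives total variance at least $d_{ij}^2$. Hence $d_{ij}^2\le V$. ∎

Decomposing a state into states of equal mean is the idea behind the concave-roof property of the variance, due to Tóth and Petz [18]. Here it is applied to one gate at a time.

**Lemma B (the gradient estimate).** Put $\eta=\sqrt{\Gamma/S}\le1$. The gradient estimate is unbiased and uses at most $(1+2\eta)S$ shots. Its covariance satisfies
$$
\operatorname{tr}C\le(1+\eta)\frac{p\Gamma V}S,\qquad\|C\|_{\rm op}\le\frac{10\Gamma V}S .
$$

*Proof.* If $\Gamma=p$, parameter shift uses at most $S+2p$ shots. Its components are independent and unbiased, each with variance at most $pV/S$. This gives the claims. Now let $\Gamma=K^2$.

*Cost.* Step 1 uses at most $\sqrt S+K\le2\eta S$ shots.

*Mean.* Put $\delta=ts$ in Eq. (2), multiply by $s_j$ and average over $s$. Only the terms with $\mathcal E=\{j\}$ survive, which gives the damping law of Ref. [3]:
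$$
\mathbb E_s[s\,f(\theta+ts)]=\sum_{\ell=1}^Dd^{(\ell)}\sin t\,\cos^{\ell-1}t . \tag{11}
$$
This is an odd trigonometric polynomial of degree at most $K$, with derivative $d$ at zero. The baselines $\bar Y_k$ do not affect the mean, because $\mathbb Es=0$. By Eq. (8), given the baselines, the records are independent with mean $d$. It follows that
$$
C\preceq\frac{K^2}S\sum_kq_k\,\mathbb E_k\bigl[(Y-\bar Y_k)^2ss^{\mathsf T}\bigr], \tag{12}
$$
where $\mathbb E_k$ refers to a shot at node $k$.

*Trace.* Let $X=Y-\mathbb E_kY$. Lemma A gives $\mathbb E_kX^2\le V$ and $\operatorname{Var}\bar Y_k\le\eta V$. The baseline is independent of $(s,Y)$ and has mean $\mathbb E_kY$. Since $\|s\|^2=p$, Eq. (12) gives the trace bound.

*Operator norm.* Fix a unit vector $v$ and tilt the law of $s$ by the density $\varrho=e^{v\cdot s}/\prod_j\cosh v_j$. The tilted signs are still independent, so the tilted variance of $X$ is at most $V$ by Lemma A. By Cauchy–Schwarz, its tilted mean $\mathbb E_k[(\varrho-1)X]$ has square at most $V(\mathbb E\varrho^2-1)$. Moreover,
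$$
\mathbb E\varrho^2=\prod_j(1+\tanh^2v_j)\le e,\qquad\prod_j\cosh v_j\le e^{1/2}.
$$
Therefore $\mathbb E_k[e^{v\cdot s}X^2]\le e^{3/2}V$, and the same holds for $-v$. The inequality $x^2\le e^x+e^{-x}$ now gives $\mathbb E_k[(v\cdot s)^2X^2]\le9V$. The baseline adds at most $V$, and Eq. (12) completes the proof. ∎

**Exact risk.** Let $\hat F_i=2\hat r_i\hat r_i'(u_iu_i'^{\mathsf T}+u_i'u_i^{\mathsf T})$. Independence gives $\mathbb E\hat F_i=\omega_id_id_i^{\mathsf T}$ and $\mathbb E(4\hat r_i\hat r_i')^2=(\omega_i+4v_i/S_0)^2$. It also gives
$$
\mathbb E\bigl\|\tfrac12(u_iu_i'^{\mathsf T}+u_i'u_i^{\mathsf T})\bigr\|_F^2
=\tfrac12\mathbb E\bigl[\|u_i\|^2\|u_i'\|^2+(u_i\cdot u_i')^2\bigr]
=\tfrac12\bigl[(\operatorname{tr}\Sigma_i)^2+\|\Sigma_i\|_F^2\bigr].
$$
The bracket in Eq. (3) is therefore $\mathbb E\|\hat F_i-\mathbb E\hat F_i\|_F^2$. The first line of Eq. (3) is the expected variance given the chosen samples. The second line is the variance of a mean of the matrices $\omega_id_id_i^{\mathsf T}$ drawn without replacement. This proves (a).

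**Finite budget.** Put $\rho=b/b_0\le1$, $\tilde\omega_i=\max(\omega_i,4G)$ and $\tilde G_i=\max(G_i,G)$. Since $G\le pV$, the number rounded up in the definition of $S$ is at least $2\Gamma$. So Lemma B applies, and $S\le3p\Gamma V/(G\rho)$.

We have $\operatorname{tr}C_i\le\rho\tilde G_i$, $4v_i/S_0\le\rho\tilde\omega_i$ and $\|\Sigma_i\|_F\le\operatorname{tr}\Sigma_i$. The bracket in Eq. (3) is thus at most
$$
(\omega_i+\rho\tilde\omega_i)^2(G_i+\rho\tilde G_i)^2-\omega_i^2G_i^2\le\bigl[(1+\rho)^4-1\bigr]\tilde\omega_i^2\tilde G_i^2\le15\rho\,\tilde\omega_i^2\tilde G_i^2 .
$$
The first line of Eq. (3) is at most $15H(\operatorname{tr}F)^2/b_0$. The second vanishes unless $b=b_0$, and is then at most $H(\operatorname{tr}F)^2/b_0$. Their sum is at most $\varepsilon^2\|F\|_F^2$.

The number of shots is at most $2b(3S+S_0)\le24b_0p\Gamma V/G$, and $b_0\le17HR/\varepsilon^2$. This proves (b).

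**Leading constant.** Take $b=B$ and let $S,S_0\to\infty$ at a fixed ratio. The bracket in Eq. (3) equals
$$
\omega_i^2\bigl(G_i\operatorname{tr}C_i+d_i^{\mathsf T}C_id_i\bigr)+8\omega_iv_iG_i^2/S_0+O(S^{-2}).
$$
Lemma B and the inequality $4G\omega_i\le\tilde\omega_i^2$ give
$$
\frac{\mathbb E\|\hat F-F\|_F^2}{\|F\|_F^2}\le(1+o(1))\frac{\mathrm{PR}(F)\,V}{BG}\left[\frac{h(p+10)\Gamma}S+\frac{2H}{S_0}\right].
$$
The cost is $(2+o(1))B(S+S_0)$. Choosing $S:S_0=\sqrt{h(p+10)\Gamma}:\sqrt{2H}$ proves (c). ∎

**A rule of too low a degree.** By Eq. (11), the mean is $\sum_\ell\beta_\ell d^{(\ell)}$ with $\beta_\ell=\mathcal R[\sin t\cos^{\ell-1}t]$. For integer $\nu$, put $\tau(\nu)=\mathcal R[\sin\nu t]$. This function is odd and equals $\nu$ for $|\nu|\le K$. It satisfies $\tau(2K-\nu)=\tau(\nu)$, because $2Kt_k$ is an odd multiple of $\pi$. Hence $\tau$ is a triangular wave with steps $\pm1$.

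Let $U$ be a sum of $\ell-1$ independent uniform signs. Then $\cos^{\ell-1}t=\mathbb E\cos Ut$, so
$$
\beta_\ell=\tfrac12\mathbb E[\tau(U+1)-\tau(U-1)].
$$
It follows that $|1-\beta_\ell|\le2\Pr(|U|\ge K)$. This is zero for $\ell\le K$, and at most $4e^{-K^2/(2\ell)}$ by Hoeffding's inequality. ∎

### Proof of Theorem 2

The upper bound is Theorem 1(b) with $H=1$. The lower bound uses a normalised Dirichlet kernel to switch the signal off.

**Lemma C.** For every $M>0$ there is a polynomial $Q_M$ of degree at most $D-1$ such that $Q_M(0)=1$ and, on $[0,M]$,
$$
|Q_M(w)|\le1,\qquad wQ_M(w)^2\le M/D^2 .
$$
For integers $0\le w\le M/2-1$ it also satisfies $|Q_M(w+1)-Q_M(w)|\le3/(w+1)$.

*Proof.* Put $L=2D-1$ and $w=M\sin^2\varphi$, and define
$$
Q_M(w)=\frac{\sin L\varphi}{L\sin\varphi}=\frac1L\Bigl(1+2\sum_{k=1}^{D-1}\cos2k\varphi\Bigr).
$$
The last expression is a polynomial in $\cos2\varphi=1-2w/M$, is bounded by 1, and equals 1 at $w=0$. The middle expression gives $wQ_M^2\le M/L^2$.

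Differentiation gives $|\mathrm dQ_M/\mathrm d\varphi|\le2/\sin\varphi$. Hence $|Q_M'(w)|\le1/(w\cos\varphi)\le\sqrt2/w$ for $0<w\le M/2$. This proves the difference bound for $w\ge1$. At $w=0$ the difference is at most 2. ∎

**The models.** Rescaling the readout and the labels together changes neither $V/G$ nor the relative error. We may therefore take $V=4/n$, so that $G\le2/n$. Put
$$
m=\lceil p/2\rceil,\qquad g=\min(R,\lfloor p/2\rfloor),\qquad\gamma^2m=50\varepsilon^2G,\qquad\alpha^2=G-\gamma^2m,
$$
with $\alpha,\gamma>0$. Then $R/3\le g\le m$ and $\gamma^2m\le G/1250$.

Divide the samples into $g$ groups of nearly equal sizes $B_a$, so that $1/(2g)\le B_a/B\le2/g$. Label $m$ of the angles by $j$ and call them hidden. Give each group $a$ its own anchor angle among the other $\lfloor p/2\rfloor$. A model is indexed by signs $\sigma\in\{\pm1\}^{g\times m}$. All labels are 1, and $\theta=0$.

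On a sample in group $a$, the circuit acts as follows.

1. It prepares one ancilla $R_Y(\vartheta)|0\rangle$ for each angle $\vartheta$.
2. It measures $X$ on the anchor of group $a$, with outcome $\xi_0$.
3. It measures each hidden ancilla in the $X$ or the $Z$ basis, chosen by a fair coin. Let $\xi_j$ be the outcome if the basis is $X$, and 0 otherwise. Let $z_j=1$ if the basis is $Z$ and the outcome is $-1$, and $z_j=0$ otherwise.
4. With $Q=Q_{2m}$, $W=\sum_jz_j$ and $T=\sum_j\sigma_{aj}\xi_j$, it computes
$$\mu=\alpha\xi_0+2\gamma\,Q(W)\,T .$$
5. It prepares $n$ output qubits in independent random basis states, each with mean $Z$ equal to $\mu$, and discards everything else.

Step 5 is possible because $|\mu|\le\sqrt{2/n}+0.08\sqrt{m/n}\le1/2$. The output states are diagonal. Any joint measurement of them can therefore be simulated from their bits, and we may assume that the strategy sees those bits after each shot.

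Write $\lambda_j=\mathbb Ez_j=\frac12\sin^2(\vartheta_j/2)$, so that $\sin^2\vartheta_j\le8\lambda_j$. Since $\xi_j\ne0$ forces $z_j=0$, the mean readout is
$$
f(\vartheta)=\alpha\sin\vartheta_a+\gamma\sum_j\sigma_{aj}\sin\vartheta_j\;\mathbb EQ(W_{-j}),
$$
where $\vartheta_a$ is the anchor angle. Each monomial of $Q(W_{-j})$ involves at most $D-1$ of the independent bits, so the order is at most $D$. Also $f(0)=0$, and the gradient in group $a$ is $\alpha e_a+\gamma\sigma_a$. Thus $G_i=G$, $r_i^2=1\ge G$ and $\mathrm{PR}(F)\le\operatorname{rank}F\le g\le R$.

**The variance at arbitrary angles.** Put $\Delta Q(w)=Q(w+1)-Q(w)$ and $T_{-j}=T-\sigma_{aj}\xi_j$. Because $\xi_jz_j=0$,
$$
Q(W)T=Q(W_{-j})T_{-j}+\sigma_{aj}\xi_jQ(W_{-j})+z_j\,\Delta Q(W_{-j})\,T_{-j}.
$$
The Efron–Stein inequality and Lemma C give
$$
\operatorname{Var}[Q(W)T]\le\frac m2+9\sum_j\lambda_j\,\mathbb E\frac{T_{-j}^2}{(W_{-j}+1)^2}.
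$$
Let $\lambda=\sum_j\lambda_j$. Given the bases, $T_{-j}$ and $W_{-j}$ are independent, and the second moment of $T_{-j}$ is at most $m+m\sum_l\sin^2\vartheta_l\le m(1+8\lambda)$. By Eq. (10), the sum above is at most
$$
m(1+8\lambda)\,\mathbb E[1/W;W\ge1]\le m\Bigl(1+16\lambda\,\mathbb E\frac1{W+1}\Bigr)\le17m .
$$
The last step uses $W\ge W_{-j}$ and Eq. (10) again. Hence $\operatorname{Var}[Q(W)T]\le154m$, and
$$
\operatorname{Var}Y\le\frac1n+\operatorname{Var}\mu\le\frac1n+\alpha^2+616\gamma^2m\le\frac1n+\frac32G\le V .
$$
All the models therefore lie in the class of the theorem.

**The information in one shot.** Let $J(\mathsf P,\mathsf P')=\mathrm{KL}(\mathsf P\|\mathsf P')+\mathrm{KL}(\mathsf P'\|\mathsf P)$, which is jointly convex. We use two further facts.

First, for $n$ independent signs with mean $\mu$ or $\mu'$ in $[-\frac12,\frac12]$,
$$
J=n(\mu-\mu')(\operatorname{artanh}\mu-\operatorname{artanh}\mu')\le\tfrac43n(\mu-\mu')^2 .
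$$
Second, write two laws as $\mathsf P_\pm=(1\pm\kappa)\mathsf M$, where $\mathsf M$ is their average. For $|c|\le1$, their mixtures with weights $(1\pm c)/2$ are $(1\pm c\kappa)\mathsf M$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$
J\bigl((1+c\kappa)\mathsf M,(1-c\kappa)\mathsf M\bigr)=4\,\mathbb E_{\mathsf M}[c\kappa\operatorname{artanh}(c\kappa)]\le c^2J(\mathsf P_+,\mathsf P_-).
$$

Consider a shot on group $a$ at any angles. Let $J_j$ be the divergence between its output laws for the two values of $\sigma_{aj}$, with the other signs fixed. Condition on the basis of ancilla $j$ and on the records of all other ancillas. The law of these variables does not depend on $\sigma$.

If the basis is $Z$, the flip has no effect. If it is $X$, then $\sigma_{aj}\xi_j$ is a sign of mean $\sigma_{aj}\sin\vartheta_j$, and its two values give values of $\mu$ that differ by $4\gamma Q(W_{-j})$. The two facts and convexity yield
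$$
J_j\le\tfrac{32}3\,n\gamma^2\sin^2\vartheta_j\;\mathbb EQ(W_{-j})^2 .
$$
By Eq. (10), Lemma C and $\Gamma\le\min(2m,D^2)$,
$$
\sum_j\sin^2\vartheta_j\,\mathbb EQ(W_{-j})^2\le8\,\mathbb E\bigl[WQ(W-1)^2;W\ge1\bigr]\le8\Bigl(1+\frac{2m}{D^2}\Bigr)\le\frac{32m}\Gamma .
$$
Every shot therefore obeys
$$
\sum_jJ_j\le342\,n\gamma^2m/\Gamma . \tag{13}
$$

**From signs to the matrix.** A shot on one group does not depend on the signs of any other group. For an adaptive strategy, the chain rule for divergence and Eq. (13) bound the sum of the divergences over all $gm$ flips by $342Nn\gamma^2m/\Gamma$. Suppose that
$$
N\le\frac{\Gamma g}{684\,n\gamma^2}. \tag{14}
$$
Then the average divergence is at most $1/2$, so every guess of $\sigma$ has at least $gm/4$ wrong signs in expectation.

Symmetrising $\hat F$ cannot increase its error, so assume that it is symmetric. The entry of $F$ in the row of anchor $a$ and the column of hidden angle $j$ is $4(B_a/B)\alpha\gamma\sigma_{aj}$. Guess $\sigma_{aj}$ by the sign of that entry of $\hat F$. Counting the transposed entry, each wrong guess contributes at least $8\alpha^2\gamma^2/g^2$ to the squared error. Since $\alpha^2\ge G/2$, averaging over $\sigma$ gives
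$$
\mathbb E\|\hat F-F\|_F^2\ge2\alpha^2\gamma^2m/g\ge50\,\varepsilon^2G^2/g .
$$
The gradients of two different groups have mean squared inner product $\gamma^4m\le G^2/m\le G^2/g$. Consequently
$$
\mathbb E\|F\|_F^2\le16\Bigl(G^2\sum_a(B_a/B)^2+\gamma^4m\Bigr)\le48\,G^2/g .
$$
These two bounds rule out precision $\varepsilon$ on all the models, so Eq. (14) must fail. With $gm\ge Rp/6$ and $1/n=V/4$,
$$
N>\frac{\Gamma gm}{34200\,n\varepsilon^2G}\ge\frac{p\,\Gamma R\,V}{820800\,\varepsilon^2G}.\qquad∎
$$

### Proof of Theorem 3

**The models.** Let $Q$ be a polynomial of degree at most $D-1$ with $Q(0)=1$ and $|Q|\le1$ on $[0,p-1]$. In this proof, the bits $z_1,\dots,z_p$ have means $\lambda_j=\sin^2(\vartheta_j/2)$. Then $\sin^2\vartheta_j=4\lambda_j(1-\lambda_j)$. Set
$$
\phi_j(\vartheta)=\sin\vartheta_j\;\mathbb EQ(W_{-j}),\qquad f_i(\vartheta)=d_i\cdot\phi(\vartheta).
$$
Take $\theta=0$ and all labels equal to 1. This model has order at most $D$, gradient $d_i$ and $r_i^2=1$.

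Near the given gradients $\|d_i\|_1<1$, and the following circuit realises the model. It prepares the ancillas as before and selects $j$ with probability $|d_{ij}|$. It measures ancilla $j$ in the $X$ basis, with outcome $\xi$, and the others in the $Z$ basis, with $W_{-j}$ outcomes equal to $-1$. It then outputs one classical sign with mean $\operatorname{sgn}(d_{ij})\,\xi\,Q(W_{-j})$. If no $j$ is selected, it outputs a fair sign.

We show that $Q$ can be chosen so that $\|\phi\|^2\le\Lambda$ at all angles.

**Low order.** Take $Q(w)=U_{D-1}(1-2w/(p-1))/D$, where $U_{D-1}(\cos\varphi)=\sin D\varphi/\sin\varphi$ is the Chebyshev polynomial of the second kind. With $w'=p-1-w$, we have $|Q|\le1$ and $ww'Q(w)^2\le(p-1)^2/(4D^2)$. Therefore $(w+1)(w'+1)Q(w)^2\le(p+1)(1+p/(4D^2))$, that is,
$$
Q(w)^2\le\Bigl(1+\frac p{4D^2}\Bigr)\Bigl(\frac1{w+1}+\frac1{w'+1}\Bigr).
$$
Define
$$
a_j=\lambda_j\,\mathbb E\frac1{W_{-j}+1}=\lambda_j\int_0^1\prod_{l\ne j}(1-\lambda_lx)\,\mathrm dx .
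$$
The integral shows that $a_j-a_l$ is a non-negative multiple of $\lambda_j-\lambda_l$. Let $\lambda_{\rm av}=p^{-1}\sum_j\lambda_j$. Chebyshev's sum inequality and Eq. (10) give
$$
\sum_j\lambda_j(1-\lambda_j)\,\mathbb E\frac1{W_{-j}+1}=\sum_j(1-\lambda_j)a_j\le(1-\lambda_{\rm av})\sum_ja_j\le1-\lambda_{\rm av}.
$$
Exchanging zeros and ones bounds the corresponding sum with $1/(p-W_{-j})$ by $\lambda_{\rm av}$. The two sums total at most 1. Jensen's inequality then gives
$$
\|\phi\|^2\le4\sum_j\lambda_j(1-\lambda_j)\,\mathbb EQ(W_{-j})^2\le4+p/D^2 .
$$

**High order.** Take $Q=Q_p$ from Lemma C. Split $\phi=\phi^{(0)}+\phi^{(1)}$ according to whether $W_{-j}=0$ or $W_{-j}\ge1$. The first part obeys the inequality used in Ref. [11]:
$$
\|\phi^{(0)}\|^2=4\sum_j\lambda_j(1-\lambda_j)\Pr(W_{-j}=0)^2=4\Pr(W=0)\Pr(W=1)\le1 .
$$
For $w\ge1$, Lemma C gives $Q(w)^2\le2p/(D^2(w+1))$. By Jensen's inequality and Eq. (10), $\|\phi^{(1)}\|^2\le8p/D^2$. Hence $\|\phi\|\le1+3\sqrt p/D$. We use whichever of the two polynomials gives the smaller bound.

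**The risk.** A shot on sample $i$ has Fisher information $\phi\phi^{\mathsf T}/(1-f_i^2)$ about $d_i$, and none about the other gradients. Also $f_i^2\le\|d_i\|^2\Lambda$, and $G\Lambda<1$. By the chain rule, the information $I$ of any adaptive strategy is block diagonal over the samples. On a small ball about the given gradients,
$$
\operatorname{tr}I\le(1+\zeta)\frac{N\Lambda}{1-G\Lambda}.
$$
Here and below, $\zeta$ tends to zero with the radius of the ball.

Apply Eq. (9) to $\Psi=F$, with a prior supported in that ball. Let $\Pi_i$ project orthogonally to the given vector $d_i$, and let $A$ be the constant linear map
$$
A(\Delta_1,\dots,\Delta_B)=\frac4B\sum_i\bigl(\Pi_i\Delta_id_i^{\mathsf T}+d_i\Delta_i^{\mathsf T}\Pi_i\bigr).
$$
This is the Jacobian of $F$ at the centre, composed with the projections. The $i$th diagonal block of $A^{\mathsf T}A$ is $32G\Pi_i/B^2$. Therefore $\operatorname{tr}(AIA^{\mathsf T})\le32G\operatorname{tr}I/B^2$, and at the centre $\operatorname{tr}A^{\mathsf T}\Psi'=32G(p-1)/B$.

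At the centre, $\|F\|_F^2=16G^2/\mathrm{PR}(F)$. Precision $\varepsilon$ throughout the ball thus implies
$$
(1+\zeta)\,\varepsilon^2\frac{16G^2}{\mathrm{PR}(F)}\ \ge\ \frac{\bigl(32G(p-1)/B\bigr)^2}{\dfrac{32G}{B^2}\dfrac{N\Lambda}{1-G\Lambda}+c_\varpi},
$$
where $c_\varpi<\infty$ does not depend on $N$ or $\varepsilon$. Letting $\varepsilon\to0$ and then shrinking the ball gives Eq. (7). ∎
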